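\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\un}{\mathbf{1}}

\title{A short proof of the verification theorem\\ in the Moral Hazard setting, under smooth fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
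This article revisits the verification theorem of Hajjej, Hillairet and Mnif, for a risk-neutral Principal who pays a rent to a risk-averse Agent, at least as impatient as herself, and may stop the contract. We replace the candidate value function by its tangent line far from the origin. The first-best Lagrangian then bounds from below, by a constant, the gap between the candidate and the Principal's continuation payoff. The theorem follows from one supermartingale inequality, with no uniform integrability argument. We assume smooth fit in place of the uniform moment assumption of the original statement. This loses no case: the conclusion of the theorem implies smooth fit, whereas the moment assumption fails at every positive initial value. Under the same hypotheses, the Principal's value is unchanged if she observes only the output.

\medskip
\noindent{\it Keywords}: Moral Hazard, verification theorem, optimal stopping, smooth fit.

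\noindent{\it MSC Classification}: 60G40, 91B41, 93E20.

\section{Introduction}

In a contract with Moral Hazard, a Principal (she) rewards an Agent (he) for an effort that she cannot see. Since Sannikov \cite{San}, her problem has usually been treated as a control problem whose state is the utility still owed to the Agent. One solves a Hamilton Jacobi Bellman Variational Inequality, and a verification theorem identifies the solution $w$ with her value function. Such a theorem is the main result of Hajjej, Hillairet and Mnif \cite[Theorem 4.8]{HHM}. Its difficulty is that the state is unbounded and $w$ tends to $-\infty$ faster than linearly. It\^o's formula gives only a local supermartingale, and Fatou's lemma points in the wrong direction.

Three lines of earlier work are close to ours.
\begin{itemize}
\item The first one localizes and then passes to the limit under integrability conditions. Hajjej et al. \cite{HHM19} give a verification theorem with a linear terminal cost. The proof in \cite{HHM} handles a convex cost through a moment bound that is uniform over all contracts. Possama\"i and Touzi \cite[Section 7]{PT} treat Sannikov's model with two discount rates, for utilities of power growth and contracts satisfying moment conditions.
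\item The second one concerns a risk-neutral Agent, for whom $w$ is affine at infinity. DeMarzo and Sannikov \cite{DS} conclude their verification by bounding the sum of the two continuation payoffs by the first-best surplus. We borrow this idea.
\item The third one is the treatment of large promised utilities in \cite{San}, by a tangent line whose slope is so steep that effort no longer pays. We choose our slope in the same way.
\end{itemize}

Our observation is that $w$, continued along such a tangent, is still a supersolution when the Agent is at least as impatient as the Principal. The risk-neutral argument then applies to a risk-averse Agent, whatever the growth of his utility.

The first contribution is the resulting proof, which consists of Lemma \ref{lem:fb} and the three steps following Theorem \ref{thm:main}. Its tools are It\^o's formula and the fact that a local supermartingale bounded from below is a supermartingale. The only limit left to take is $e^{-\delta t}\to0$, and one inequality gives both the upper bound and the optimality of the feedback contract.

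The second contribution, on which that proof does not depend, is to show that no generality is lost. Our statement drops the growth and moment assumptions of \cite{HHM} and requires $w$ to be $C^1$ at the free boundary, a condition needed for It\^o's formula as it is used in \cite{HHM}. Some change is unavoidable, because the uniform moment assumption fails at every positive initial value, so that the printed statement is true but empty there. We prove that, for a solution of the variational inequality of the form considered in \cite{HHM}, smooth fit is \emph{equivalent} to the conclusion.

Section 2 sets up the model and Section 3 gives the first-best bound. Section 4 proves the verification theorem and compares it with the original statement. The Appendix contains the necessity of smooth fit and two examples.

\section{Formulation of the Principal and Agent problem}

We work in the strong formulation of \cite{HHM}. Let $W$ be a one-dimensional Brownian motion with augmented filtration $\FF=(\cF_t)_{t\ge0}$. An effort $A$ produces the output $X_t=X_0+\int_0^t\varphi(A_s)ds+\sigma W_t$, where $\sigma>0$. The filtration generated by $X$ is $\FF^X$.

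\begin{assumption}\label{hyp}
The following conditions hold throughout. The functions $\varphi,h,U$ map $\R^+=[0,\infty)$ to itself, are continuous and increasing, and vanish at $0$.
\begin{itemize}
\item The impact of effort $\varphi$ is $C^2$, bounded and strictly concave, with $\varphi'(0)>0$.
\item The cost of effort $h$ is $C^2$ and strictly convex, with $h'(0)>0$.
\item The utility $U$ is strictly concave and $C^2$ on $(0,\infty)$, with $U'(0)=\infty$ and $U'(\infty)=0$.
\item The discount rates $\lambda$ of the Agent and $\delta$ of the Principal satisfy $\lambda\ge\delta>0$.
\end{itemize}
\end{assumption}

As in \cite[Theorem 4.8]{HHM}, the inverse $F:=U^{-1}$ is defined on all of $\R^+$. It is convex, with $F(0)=0$ and $F'(\infty)=\infty$. We put $z(a):=\sigma\frac{h'(a)}{\varphi'(a)}\un_{\{a>0\}}$.

\medskip
\noindent\underline{\it Admissible contracts and objective functions:}
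A control $(R,\tau,A)$ consists of an $\FF$-stopping time $\tau\le\infty$ and two non-negative $\FF$-progressively measurable processes, the rent and the effort, which we set to $0$ after $\tau$. Given $x\ge0$, the state is the It\^o process
\begin{equation}\label{sde}
dJ_t=\big(\lambda J_t-U(R_t)+h(A_t)\big)dt+z(A_t)dW_t,\qquad J_0=x,\quad t\le\tau .
\end{equation}
The terminal payment is $\xi:=F(J_\tau)$, and all terminal terms are $0$ on $\{\tau=\infty\}$. The control belongs to $\cG=\cG(x)$ if $J$ stays in $\R^+$ and is the Agent's objective function,
\begin{equation}\label{agent}
J_t=\E\Big[\int_t^\tau e^{-\lambda(s-t)}\big(U(R_s)-h(A_s)\big)ds+e^{-\lambda(\tau-t)}U(\xi)\,\Big|\,\cF_t\Big],\qquad t\le\tau,
\end{equation}
and if, for a fixed $\rho>0$,
\begin{equation}\label{int}
\E\Big[\int_0^\tau e^{(\rho-2\delta)s}\big(\varphi(A_s)^2+R_s^2\big)ds+e^{(\rho-2\delta)\tau}\xi^2\Big]<\infty .
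\end{equation}
The Principal's objective function is
\begin{equation}\label{principal}
P_t:=\E\Big[\int_t^\tau e^{-\delta(s-t)}\big(\varphi(A_s)-R_s\big)ds-e^{-\delta(\tau-t)}\xi\,\Big|\,\cF_t\Big],\qquad t\le\tau .
\end{equation}
We use \eqref{int} only to know, by the Cauchy--Schwarz inequality, that her payoff is integrable. Thus $e^{-\delta t}P_t+\int_0^te^{-\delta s}(\varphi(A_s)-R_s)ds$, stopped at $\tau$, is a martingale, and we take its continuous version.

\medskip
\noindent\underline{\it Value functions:}
We set $v^{aux}(x):=\sup_{\cG(x)}P_0$. Restricting the supremum to $\FF^X$-progressively measurable $R,A$ and $\FF^X$-stopping times $\tau$ defines $v(x)\le v^{aux}(x)$.

\begin{remark}\label{rem:promise}
Identity \eqref{agent} is the definition (2.6) of the state in \cite{HHM}, although it is not repeated there in the description of $\cG$. It cannot be dropped: the control $R=A=0$, $\tau=\infty$ would then settle any promise $x$ at no cost.

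It holds automatically when $J$ and $R$ are bounded up to $\tau$. Indeed, the local martingale $e^{-\lambda t}J_t+\int_0^te^{-\lambda s}(U(R_s)-h(A_s))ds$, stopped at $\tau$, is then bounded above, hence a submartingale. So $\int_0^\tau e^{-\lambda s}h(A_s)ds$ is integrable. Up to an additive constant this variable dominates the local martingale, and \eqref{agent} follows.
\end{remark}

\section{The first-best case}

The first-best problem is solved in \cite[Section 3]{HHM} by maximizing a Lagrangian pointwise. All we need is that this Lagrangian is bounded above.

\begin{lemma}\label{lem:fb}
For each $p>0$ there is a constant $C_p\ge0$ such that, for every $x\geq0$ and every control in $\cG(x)$,
\[
P_t+pJ_t\le C_p,\qquad t\le\tau .
\]
\end{lemma}

\begin{proof}
Since $U'(\infty)=0$, the number $c:=\sup_{r\ge0}(pU(r)-r)\ge0$ is finite. Deleting $h$ from \eqref{agent} and then replacing $\lambda$ by $\delta$ can only increase the right-hand side. Multiplying by $p$ and adding \eqref{principal} gives $P_t+pJ_t\le(\|\varphi\|_\infty+c)/\delta+c$.
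\end{proof}

\section{The second-best case}

\subsection{Hamilton Jacobi Bellman Variational Inequality}

For $a,r\ge0$, we write
\begin{align*}
\cL^{a,r}f(y)&:=\tfrac12z(a)^2f''(y)+\big(\lambda y-U(r)+h(a)\big)f'(y),\\
\cH^{a,r}f(y)&:=\delta f(y)-\cL^{a,r}f(y)-\varphi(a)+r .
\end{align*}
The variational inequality reads $\min\{\inf_{a,r}\cH^{a,r}w,\ w+F\}=0$.

\begin{theorem}[Verification Theorem]\label{thm:main}
Let $\hat b>0$ and let $w:\R^+\to\R$ be a continuous function such that
\begin{itemize}
\item[(i)] $w(0)=0$ and $w\in C^2([0,\hat b))$,
\item[(ii)] $w>-F$ on $(0,\hat b)$ and $w=-F$ on $[\hat b,\infty)$,
\item[(iii)] $\inf_{a,r\ge0}\cH^{a,r}w=0$ on $(0,\hat b)$,
\item[(iv)] $\inf_{a,r\ge0}\cH^{a,r}(-F)\ge0$ on $[\hat b,\infty)$,
\end{itemize}
and such that smooth fit holds:
\begin{equation}\label{fit}
\lim_{y\uparrow\hat b}w'(y)=-F'(\hat b).
\end{equation}
Then, for every $x\ge0$:
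\begin{itemize}
\item[(1)] $w(x)\ge v^{aux}(x)$.
\item[(2)] Let $a^*,r^*\ge0$ be measurable functions attaining the infimum in (iii). Suppose that \eqref{sde}, with $A=a^*(J)$ and $R=r^*(J)$, has an $\FF$-adapted solution $J$ up to
\[
\tau^*:=\inf\{t\ge0:\ w(J_t)\le-F(J_t)\},
\]
and that $(r^*(J),\tau^*,a^*(J))$ satisfies \eqref{int}. Then
\begin{itemize}
\item[(a)] $w(x)=v^{aux}(x)$, and $(r^*(J),\tau^*,a^*(J))$ is optimal;
\item[(b)] $r^*(y)=(U')^{-1}\big(-1/w'(y)\big)\un_{\{w'(y)<0\}}$ for all $y\in(0,\hat b)$.
\end{itemize}
\end{itemize}
\end{theorem}

We use It\^o's formula for a continuous semimartingale and a function whose derivative is locally absolutely continuous. It has the usual form, with any Borel version of the second derivative, by the It\^o--Tanaka and occupation times formulas \cite[Chapter VI, \S1]{RY}. It applies to $w$. Indeed, $w'$ is continuous by \eqref{fit}, and $\cH^{1,0}w\ge0$ bounds $w''$ from above on $(0,\hat b)$, so $w''$ is integrable there.

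\begin{proof}
\underline{First step: the tangent line.}
Fix $n>\max(x,\hat b)$ so large that $p:=F'(n)\ge\varphi'(0)/h'(0)$. Then $\varphi(a)\le\varphi'(0)a\le ph(a)$ for all $a\ge0$. Define
\[
\bar w:=w\ \text{ on }[0,n],\qquad \bar w(y):=-F(n)-p(y-n)\ \text{ for }y>n .
\]
Since $w\geq -F$ and $F$ is convex with $F(0)=0$, we have
\begin{equation}\label{lower}
\bar w(y)\ge-F(y)\quad\text{and}\quad\bar w(y)\ge-py,\qquad y\ge0 .
\end{equation}
Moreover, $\cH^{a,r}\bar w\ge0$ on $\R^+$ for all $a,r\ge0$. On $[0,n]$ this is (iii) and (iv), with continuity at $0$. For $y>n$,
\[
\cH^{a,r}\bar w(y)=\cH^{0,r}(-F)(n)+(\lambda-\delta)p(y-n)+\big(ph(a)-\varphi(a)\big),
\]
and the three terms are non-negative.

\medskip
\noindent\underline{Second step: proof of (1).}
Take a control in $\cG(x)$ and consider the gap $D_t:=\bar w(J_t)-P_t$, for $t\le\tau$. By \eqref{lower} and Lemma \ref{lem:fb},
\[
D_t\ge-pJ_t-P_t\ge-C_p,\qquad D_\tau=\bar w(J_\tau)+F(J_\tau)\ge0\ \text{ on }\{\tau<\infty\}.
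\]
By It\^o's formula, up to time $\tau$,
\begin{equation}\label{ito}
e^{-\delta t}D_t=D_0-\int_0^te^{-\delta s}\,\cH^{A_s,R_s}\bar w(J_s)\,ds+\text{a local martingale}.
\end{equation}
This local supermartingale is bounded from below, so it is a supermartingale. Hence
\begin{equation}\label{key}
D_0\ge\E\big[e^{-\delta(t\wedge\tau)}D_{t\wedge\tau}\big]\ge-C_p\,e^{-\delta t}\qquad\text{for all }t\ge0 .
\end{equation}
Therefore $w(x)-P_0=D_0\ge0$.

\medskip
\noindent\underline{Third step: proof of (2).}
The rent $r^*(y)$ minimizes $r\mapsto r+w'(y)U(r)$. This function is increasing if $w'(y)\ge0$. Otherwise it is strictly convex, with its minimum where $U'(r)=-1/w'(y)$. This proves (b), and shows that $r^*$ is bounded on $(0,\hat b)$, because $w'$ is.

If $x\notin(0,\hat b)$, then $\tau^*=0$ and $P_0=-F(x)=w(x)$. Otherwise $\tau^*$ is the exit time from $(0,\hat b)$. The state and the rent are then bounded, so the control is in $\cG(x)$ by Remark \ref{rem:promise}, and $P$ and $D$ are bounded. The integral in \eqref{ito} vanishes, and $D_{\tau^*}=0$ on $\{\tau^*<\infty\}$. So \eqref{key} also holds for $-D$, with another constant, and again $P_0=w(x)$. Together with (1), this proves (a).
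\end{proof}

\subsection{Comparison with the original statement}

Theorem 4.8 of \cite{HHM} has the hypotheses (i)--(iv) and the conclusions (1) and (2).\footnote{The feedback equation displayed in that theorem keeps the drift term $-Z\varphi/\sigma$ of the equation driven by $X$. We read it as \eqref{sde}, which is the equation with generator $\cL^{a,r}$ and the one used in the proof in \cite{HHM}.} It also assumes a growth bound on $w$, uniqueness for the feedback equation and a second moment for $J_{\tau^*}$, none of which we need. It does not list \eqref{fit}, and assumes instead
\begin{equation}\label{moment}
\sup_{(R,\tau,A)\in\cG(x)}\E\big[e^{-\delta\tau}F(J_\tau)\big]<\infty .
\end{equation}

\begin{proposition}\label{prop:moment}
Condition \eqref{moment} fails for every $x>0$. Moreover, $v^{aux}(0)=0$.
\end{proposition}

\begin{proof}
For $x>0$, take $R=A=0$ and a constant time $\tau=T$. This control is in $\cG(x)$, and $J_T=xe^{\lambda T}$. Since $\lambda\ge\delta$ and $F'(\infty)=\infty$,
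\[
e^{-\delta T}F(J_T)\ge x\,F(J_T)/J_T\longrightarrow\infty\qquad\text{as }T\to\infty .
\]
Now let $x=0$. From $h(a)\le ah'(a)$ and $a\varphi'(a)\le\|\varphi\|_\infty$ we get $h\le\|\varphi\|_\infty z/\sigma$. On any finite horizon, Girsanov's theorem therefore removes the drift $h(A)$ from \eqref{sde}. Under the new, equivalent, probability, $e^{-\lambda t}J_t$ is a non-negative local supermartingale starting from $0$. So $J=0$, hence $A=0$ almost everywhere, and $P_0\le0$. Equality holds for $\tau=0$.
\end{proof}

This proves the statement of \cite{HHM} exactly as printed. It can only apply at $x=0$, where $w(0)=v^{aux}(0)$ and $\tau^*=0$, and our proof of (b) did not use \eqref{fit}. One might hope to give it content by replacing \eqref{moment} with some other assumption. The next result shows that every correct statement of this kind is contained in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:converse}
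Let $w$ be continuous and satisfy (i)--(iii). Then:
\begin{itemize}
\item[(1)] $w\le v$ on $\R^+$;
\item[(2)] if $w(\hat b)\ge v^{aux}(\hat b)$, then \eqref{fit} holds.
\end{itemize}
\end{proposition}

The proof is given in the Appendix. Together with Theorem \ref{thm:main}(1) and $v\le v^{aux}$, it yields the following.

\begin{corollary}
For a continuous $w$ satisfying (i)--(iv), the following are equivalent: the smooth fit condition \eqref{fit}; the inequality $w\ge v^{aux}$ on $\R^+$; the equalities $w=v=v^{aux}$ on $\R^+$.
\end{corollary}

In \cite{HHM}, the equality $v=v^{aux}$ is derived by comparing filtrations along an optimal contract with positive effort. The corollary requires neither an optimal contract nor positive effort.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:converse}}

Both parts follow classical patterns: piecewise constant controls for (1), as in Krylov \cite{Kry}, and a short excursion around the free boundary for (2), as in Peskir and Shiryaev \cite{PS}. Put $g:=w+F\ge0$. We call a control \emph{bounded} if $R,A,\tau$ and $J$ are bounded and $J\ge0$. Such a control is in $\cG$ by Remark \ref{rem:promise}.

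\medskip
\noindent\underline{Proof of (1).}
If $x\notin(0,\hat b)$, take $\tau=0$. Otherwise fix $\varepsilon,T>0$ and a compact interval $I\subset(0,\hat b)$, with $x$ in its interior and $g\le\varepsilon$ at both endpoints. By (iii), each point of $I$ has a neighbourhood on which $\cH^{a,r}w\le\varepsilon$ for a single pair $(a,r)$. By compactness, there are $\eta>0$ and a finite list of pairs such that, for each $y\in I$, some pair of the list satisfies this inequality on $I\cap[y-\eta,y+\eta]$. Attach to $y$ the first such pair; this is a Borel choice.

Starting from $x$, use the attached pair until $J$ has moved by $\eta$. Then switch to the pair attached to the current state, and repeat. Stop when $J$ reaches an endpoint of $I$, or at time $T$ if this comes first. The coefficients of \eqref{sde} remain bounded, so the switching times cannot accumulate, and we obtain a bounded control.

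Between two switches, $dW_t=\sigma^{-1}(dX_t-\varphi(a)dt)$ with $a$ already known, so \eqref{sde} is a linear equation driven by $X$. By induction, the switching times and $\tau$ are $\FF^X$-stopping times, and $R,A$ are $\FF^X$-progressively measurable. It\^o's formula gives
\[
w(x)=P_0+\E\Big[\int_0^\tau e^{-\delta s}\cH^{A_s,R_s}w(J_s)ds+e^{-\delta\tau}g(J_\tau)\Big]
\le P_0+\frac\varepsilon\delta+\varepsilon+e^{-\delta T}\max_{[0,\hat b]}g .
\]
Let $T\to\infty$ and $\varepsilon\to0$.

\medskip
\noindent\underline{Proof of (2).}
Let $\varepsilon>0$ be small. Start from $\hat b$ and use $A=1$, $R=0$ until
\[
\theta:=\varepsilon^2\wedge\inf\{t:|J_t-\hat b|=\varepsilon\}.
\]
Up to $\theta$ we have $J_t=\hat b+z(1)W_t+O(\varepsilon^2)$, with a deterministic bound on the error. So, for small $\varepsilon$, the event $B:=\{J_\theta=\hat b-\varepsilon\}$ contains
\[
\Big\{\max_{t\le\varepsilon^2}z(1)W_t<\varepsilon/2,\ \ z(1)W_{\varepsilon^2}<-2\varepsilon\Big\},
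\]
whose probability $\kappa>0$ does not depend on $\varepsilon$, by scaling.

Outside $B$, stop at $\theta$. On $B$, continue with a bounded control from the proof of (1), driven by $W_{\theta+\cdot}-W_\theta$, whose payoff is at least $w(\hat b-\varepsilon)-\varepsilon^2$. The resulting control is bounded, so
\[
-F(\hat b)\ge v^{aux}(\hat b)\ge-\E\big[e^{-\delta\theta}F(J_\theta)\big]+\kappa e^{-\delta\varepsilon^2}g(\hat b-\varepsilon)-\varepsilon^2 .
\]
By It\^o's formula, $\E[e^{-\delta\theta}F(J_\theta)]=F(\hat b)+O(\varepsilon^2)$. Hence $0\le g(\hat b-\varepsilon)=O(\varepsilon^2)$, and the left derivative of $w$ at $\hat b$ is $-F'(\hat b)$.

Finally, $\cH^{1,0}w\ge0$ shows that the derivative of $\frac12z(1)^2w'(y)+(\lambda y+h(1))w(y)$ is at most $(\lambda+\delta)w(y)$, which is bounded on $(0,\hat b)$. So $w'$ has a limit in $[-\infty,\infty)$ as $y\uparrow\hat b$. By the mean value theorem this limit is the left derivative, which is \eqref{fit}. \qed

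\subsection{Two examples}

We check that (i)--(iv) can hold both with and without smooth fit. The examples are chosen for ease of computation, and the infimum in (iii) is attained at zero effort. Take $\delta=\frac12$ and $\lambda=\frac34$, any $\varphi$ and $h$ as in Assumption \ref{hyp}, and $\sigma$ so large that $z(a)^2\ge6\|\varphi\|_\infty$ for all $a>0$. For either of the two functions $m$ below, set
\[
G(q):=q^2+\varepsilon q^2m(q),\qquad \Psi(q):=\tfrac12G(q)+\tfrac14qG'(q)=G(q)+\tfrac\varepsilon4q^3m'(q),\qquad q\ge0 .
\]
For small $\varepsilon>0$, each $K\in\{G,\Psi\}$ is $C^2$, with $K(0)=K'(0)=0$ and $1\le K''\le3$. Its conjugate $K^*(y):=\sup_{q\ge0}(qy-K(q))$ is then $C^2$, with $K^*(0)=(K^*)'(0)=0$ and $\frac13\le(K^*)''\le1$. We take $F:=\Psi^*$, so that $U:=F^{-1}$ satisfies Assumption \ref{hyp}.

By the choice of $\sigma$, $\cH^{a,r}(-K^*)$ is smallest at $a=0$. Minimizing over $r$ at the point $y=K'(q)$ gives
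\[
\inf_{a,r}\cH^{a,r}(-K^*)(y)=\tfrac12K(q)+\tfrac14qK'(q)-\Psi(q)=
\begin{cases}
0&\text{if }K=G,\\
\frac{\varepsilon}{16}q^3\big(5m'(q)+qm''(q)\big)&\text{if }K=\Psi .
\end{cases}
\]
In both cases below we put $w:=-\min(G^*,F)$.

\medskip
\noindent\underline{First case: $m(q)=\max(1-q,0)^4$.}
Here $G>\Psi$ on $(0,1)$ and $G=\Psi=q^2$ on $[1,\infty)$. So $G^*<F$ on $(0,2)$ and $G^*=F$ on $[2,\infty)$. Thus $w=-G^*$ satisfies (i)--(iv) and \eqref{fit} with $\hat b=2$. The hypotheses of Theorem \ref{thm:main} can therefore be met.

\medskip
\noindent\underline{Second case: $m(q)=-q/(1+q)^2$.}
Here $m'(q)=(q-1)/(1+q)^3$. So $G>\Psi$ on $(0,1)$, $G<\Psi$ on $(1,\infty)$, and $\Psi'(1)=G'(1)+\varepsilon/32$. It follows that $G^*<F$ on $(0,G'(1))$ and $G^*>F$ on $(\Psi'(1),\infty)$, while $(G^*)'>F'$ on $[G'(1),\Psi'(1)]$. Hence $G^*$ and $F$ cross at a single positive point $\hat b$, which lies in this last interval, and their slopes there differ.

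Conditions (i)--(iii) hold. So does (iv), because $F'(\hat b)\ge1-\varepsilon/32\ge\frac45$ and
\[
5m'(q)+qm''(q)=\frac{3q^2+4q-5}{(1+q)^4}>0\qquad\text{for }q\ge\tfrac45 .
\]
Since \eqref{fit} fails, Proposition \ref{prop:converse} gives $w(\hat b)<v^{aux}(\hat b)$. Smooth fit therefore cannot be removed from Theorem \ref{thm:main}.

\end{document}
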